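# Intermediate Distribution-Free Rates in Neyman-Pearson Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neyman-Pearson learner with slack $\epsilon_0$ may incur error $\alpha+\epsilon_0$ under a distribution $\mu_0$, and competes under $\mu_1$ with the best classifier of level $\alpha$. For classes of VC dimension $d$ and $\epsilon_0\le\alpha/d$, Kalan and Kpotufe showed that the distribution-free minimax rate is either $n^{-1/2}$ or at most $n^{-1}$, up to logarithms. We determine how far this dichotomy extends. It holds whenever $\epsilon_0\le\alpha+\frac{1-2\alpha}{d+1}$. Once $d\ge3$ and $\epsilon_0>\alpha+\frac{1-2\alpha}{d-2}$, every power $n^{-\beta}$ with $\frac12\le\beta\le1$ is, up to constants, the distribution-free minimax rate of some class of dimension at most $d$. For a single known $\mu_0$, all intermediate powers occur with any positive slack.

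## 1 Introduction

In *Neyman-Pearson classification*, one seeks a detection rule that misses as few anomalies as possible while keeping false alarms below a level $\alpha$. False alarms must usually be estimated from data, so the learner is granted a *slack* $\epsilon_0$ above $\alpha$. We ask which rates of convergence this slack makes possible when nothing is assumed about the data.

Formally, let $\mathcal H$ be a class of rules $h:\mathcal X\to\{0,1\}$ with finite VC dimension $d_{\mathcal H}$. Given distributions $\mu_0,\mu_1$, write $R_{\mu_0}(h)=\mu_0(h=1)$ and $R_{\mu_1}(h)=\mu_1(h=0)$. The learner sees $n$ points from $\mu_1$ and a separate sample from $\mu_0$. It must return $\hat h\in\mathcal H$ with $R_{\mu_0}(\hat h)\le\alpha+\epsilon_0$, and is charged
$$\mathcal E_\alpha(\hat h)=\Big(R_{\mu_1}(\hat h)-\inf_{h\in\mathcal H:\,R_{\mu_0}(h)\le\alpha}R_{\mu_1}(h)\Big)_+ .$$

Kalan and Kpotufe (2024) studied the minimax value of this charge over all pairs $(\mu_0,\mu_1)$. Up to logarithms, it is of order $n^{-1/2}$ if $\mathcal H$ *separates three points*, and at most $n^{-1}$ otherwise. Their theorem assumes $\epsilon_0\le\alpha/d_{\mathcal H}$. One might expect that a larger slack only moves some classes from the slow side to the fast side. We show that the gap between the two sides disappears, and we locate the slack at which this happens. Throughout, $\alpha+\epsilon_0<\frac12$.

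- **Every intermediate rate occurs.** Let $\epsilon_0>\alpha$, and let $r(n)$ be any positive sequence with $n\,r(n)$ nondecreasing and $\sqrt n\,r(n)$ nonincreasing. We construct one class, of dimension at most $\frac{1-2\alpha}{\epsilon_0-\alpha}+3$, whose minimax rate over all $(\mu_0,\mu_1)$ is within constant factors of $r(n)$ for every $n$ (Theorem 1).

- **This dimension is optimal up to an additive constant.** Every class of dimension at most $\frac{1-2\alpha}{\epsilon_0-\alpha}-1$ obeys the dichotomy, and so does every VC class when $\epsilon_0\le\alpha$ (Theorem 2). The critical slack in dimension $d$ is therefore
$$\alpha+\frac{1-2\alpha}{d}+O(d^{-2}).$$

- **For a known $\mu_0$, any slack suffices.** For every $\epsilon_0>0$ and $\frac12\le\beta<1$, some class of dimension at most $7$ and some fixed $\mu_0$ have minimax rate $n^{-\beta}$ over all $\mu_1$ (Theorem 3).

For instance, take $\alpha=0.01$ and $\epsilon_0=0.1$. No class of dimension at most $9$ has rate $n^{-2/3}$, and some class of dimension at most $13$ does.

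As in Kalan and Kpotufe (2024), learners return a member of $\mathcal H$. This is essential to Theorem 1 (see Remark 2). We leave open the exact threshold within the window between Theorems 1 and 2.

### Further Background and Related Work

Learning with slack over a VC class goes back to Cannon et al. (2002) and Scott and Nowak (2005), who proved upper bounds of order $n^{-1/2}$ up to logarithms. The closest work is Kalan and Kpotufe (2024), whose model we adopt. Our Lemma 6 extends their three-point lower bound. More recently, Kalan, Deng and Hamidi (2026) obtained the rate $\sqrt{d/n}$, up to logarithms, for abstention under two class-conditional constraints. Their lower bound also assumes a slack that is small relative to the levels.

Exponents between $\frac12$ and $1$ are familiar under noise conditions (Mammen and Tsybakov, 1999; Massart and Nédélec, 2006; Hanneke, Wang and Xu, 2026). Such conditions also give fast rates in Neyman-Pearson classification (Tong, 2013). There, the exponent is a parameter of an assumption on the distributions. In Theorem 1 all distributions are allowed, and the exponent comes from the class. We know of no earlier example of this in Neyman-Pearson classification. An analogue exists in partial monitoring, where finite games have four possible regret rates (Bartók et al., 2014) and games with infinitely many outcomes have a continuum (Lattimore, 2022).

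Our proofs borrow three ideas. Bousquet and Zhivotovskiy (2019), building on aggregation methods (Audibert, 2007), obtain fast rates from a small gain on the region where two good classifiers disagree. Their gain comes from abstention, and ours from slack. Lemma 8 uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Lemma 5 adapts the argument that minimal spanning sets of intersection-closed classes are shattered (see Helmbold, Sloan and Warmuth, 1990).

## 2 Setup and Definitions

Fix $\alpha\ge0$ and $\epsilon_0>0$ with $\alpha+\epsilon_0<\frac12$. Let $\mathcal H_\alpha(\mu_0)=\{h\in\mathcal H:R_{\mu_0}(h)\le\alpha\}$, and let $\mathcal U$ be the set of pairs $(\mu_0,\mu_1)$ with $\mathcal H_\alpha(\mu_0)\neq\emptyset$. Singletons are measurable, and general VC classes are assumed to satisfy the usual measurability conditions. The classes we construct are countable and have countable domains.

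**Regions.** We identify $h$ with its *region* $C=\{h=0\}$, and write $\mathcal C$ for the family of regions. Thus $R_{\mu_0}(h)=1-\mu_0(C)$ and $R_{\mu_1}(h)=\mu_1(C)$.

**Definition 1.** An *$(\epsilon_0,\delta_0)$-approximate $\alpha$-learner* maps independent samples $S_{\mu_0}\sim\mu_0^{n_0}$ and $S_{\mu_1}\sim\mu_1^n$ to $\hat h\in\mathcal H$. For every pair in $\mathcal U$, it must satisfy $\hat h\in\mathcal H_{\alpha+\epsilon_0}(\mu_0)$ with probability at least $1-\delta_0$. The minimax value over such learners is
$$\mathcal R_n(\mathcal H)=\inf_{\hat h}\ \sup_{\mathcal U}\ \mathbb E\big[\mathcal E_\alpha(\hat h)\,\mathbb 1\{\hat h\in\mathcal H_{\alpha+\epsilon_0}(\mu_0)\}\big].$$
We call this expectation the *expected excess* of $\hat h$.

When $\epsilon_0>\alpha$, put
$$\theta=\frac{1-2\alpha}{\epsilon_0-\alpha},\qquad M=\lfloor\theta\rfloor+2,\qquad \eta=\frac17\Big(\epsilon_0-\alpha-\frac{1-2\alpha}{M-1}\Big).\tag{2.1}$$
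Then $\theta>2$ because $\alpha+\epsilon_0<\frac12$, and $\eta>0$ because $M-1>\theta$. When $\epsilon_0\le\alpha$, put $\eta=\epsilon_0/2$.

**Definition 2 (Sampling requirements).** We take $0<\delta_0\le1/(8n)$ and any $n_0\ge K_0\,\eta^{-2}(d_{\mathcal H}+\log(1/\delta_0))$. Let $\hat\mu_0,\hat\mu_1$ be the empirical measures. By Lemma 7(a), the universal constant $K_0$ can be chosen so that
$$\Omega=\Big\{\sup_{C\in\mathcal C}|\hat\mu_0(C)-\mu_0(C)|\le\eta\Big\}$$
has probability at least $1-\delta_0$.

Kalan and Kpotufe use accuracy $\epsilon_0/2$ where we use $\eta$. In both cases $n_0=O(\log n)$ suffices when $\delta_0$ is of order $1/n$. Our lower bounds hold for every $n_0$, every $\delta_0\le\frac18$, and randomized learners. Our upper bounds use deterministic learners.

**Constants.** The letters $c,K$ denote positive universal constants that may change between occurrences. Subscripts indicate other dependence.

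## 3 Main Results

We first describe the rates to be realized and the conditions that govern the dichotomy.

**Definition 3.** A *rate function* is a sequence $r(n)$ with $r(1)=1$ such that $n\,r(n)$ is nondecreasing and $\sqrt n\,r(n)$ is nonincreasing.

Every rate function satisfies $n^{-1}\le r(n)\le n^{-1/2}$. Examples include $n^{-\beta}$ for $\beta\in[\frac12,1]$, $(1+\frac12\log n)/n$, and $(n\log(en))^{-1/2}$.

**Definition 4.** The class $\mathcal H$ *separates three points* (Kalan and Kpotufe, 2024) if it has two regions that intersect and are not nested. It is *locally union-closed* if, for every finite $S\subset\mathcal X$ and all $h_1,h_2\in\mathcal H$ with a common zero in $S$, some $h\in\mathcal H$ equals $\max(h_1,h_2)$ on $S$.

**Remark 1.** The class whose regions are axis-parallel boxes separates three points and is locally union-closed. Halfplanes separate three points and are not locally union-closed, as three collinear points show.

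### 3.1 Unknown $\mu_0$, Approximate Level $\alpha$

**Theorem 1.** Suppose $\epsilon_0>\alpha$. For every rate function $r$, there is a class $\mathcal H$ with $d_{\mathcal H}\le\lfloor\theta\rfloor+3$ such that
$$c\,r(n)\ \le\ \mathcal R_n(\mathcal H)\ \le\ K_{\alpha,\epsilon_0}\,r(n)\qquad\text{for all }n\ge1 .$$

The next theorem shows that the condition $\epsilon_0>\alpha$ is necessary for intermediate powers, and that the dimension cannot be lowered to $\lfloor\theta\rfloor-1$.

**Theorem 2.** Let $\mathcal H$ be a VC class, and suppose $\epsilon_0\le\alpha+\frac{1-2\alpha}{d_{\mathcal H}+1}$. If $\epsilon_0\le\alpha$, call $\mathcal H$ *hard* when it separates three points. If $\epsilon_0>\alpha$, call it *hard* when it is not locally union-closed. For all $n\ge1$:

(i) If $\mathcal H$ is hard, then $c_{\mathcal H}\,n^{-1/2}\le\mathcal R_n(\mathcal H)\le K\sqrt{d_{\mathcal H}/n}$.

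(ii) Otherwise, $\mathcal R_n(\mathcal H)\le K(d_{\mathcal H}+1)\log(2n)/n$.

For $d\ge3$, Theorem 1 gives a class of dimension at most $d$ whenever $\theta<d-2$, that is, whenever $\epsilon_0>\alpha+\frac{1-2\alpha}{d-2}$. Classes of dimension at most $d$ therefore behave as follows.

| Slack | Distribution-free rates | Criterion for the slow rate |
|---|---|---|
| $\epsilon_0\le\alpha$ | $n^{-1/2}$ or $O(\frac{\log n}{n})$ | separates three points |
| $\alpha<\epsilon_0\le\alpha+\frac{1-2\alpha}{d+1}$ | $n^{-1/2}$ or $O(\frac{\log n}{n})$ | not locally union-closed |
| $\epsilon_0>\alpha+\frac{1-2\alpha}{d-2}$ | include every rate function | no dichotomy |

Here is the intuition for Theorem 1. Choosing between two regions whose differences have $\mu_1$-mass about $w$ costs $\sqrt{w/n}$. We let the slack buy two kinds of substitutes for these regions. The first kind gains $w/\ell$. The second gains a constant fraction of $w$, but only when $w\gg1/k$. The remaining cost is about
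$$\sup_{w\le1/k}\Big(\sqrt{w/n}-w/\ell\Big)\asymp\min\big\{(kn)^{-1/2},\ \ell/n\big\}.$$
Up to constants, every rate function is an upper envelope of such curves.

The main difficulty is the supremum over $\mu_0$. The substitutes belong to $\mathcal H$, so under another $\mu_0$ they become competitors that the learner must match. They then need substitutes of their own. The construction stops this recursion after two steps, and Theorem 2 shows that the dimension it spends is necessary.

### 3.2 Known $\mu_0$, Approximate Level $\alpha$

For a known $\mu_0$, let $\mathcal R_n(\mathcal H,\mu_0)=\inf_{\hat h}\sup_{\mu_1}\mathbb E\,\mathcal E_\alpha(\hat h)$, where the infimum is over learners with values in $\mathcal H_{\alpha+\epsilon_0}(\mu_0)$. The recursion above does not arise, and the slack can be arbitrarily small.

**Theorem 3.** For every rate function $r$, there are a class $\mathcal H$ with $d_{\mathcal H}\le7$ and a distribution $\mu_0$ on two points such that
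$$c\,r(n)\ \le\ \mathcal R_n(\mathcal H,\mu_0)\ \le\ K\Big(r(n)+\frac{\log n}{n}\Big)\qquad\text{for all }n\ge1 .$$

## 4 Overview of Analysis

Section 4.1 gives the construction. Sections 4.2 and 4.3 state the supporting lemmas, which are proved in the appendix. Sections 4.4–4.6 deduce the theorems.

### 4.1 The Construction

Fix a rate function $r$. For $j\ge1$, let $\ell_j=\lceil16\,j\,r(j)\rceil$, and let $k_j$ be the least power of two that is at least $1/(j\,r(j)^2)$. Both sequences are nondecreasing, and
$$16\le\ell_j\le17\,j\,r(j),\qquad k_j\ell_j^2\ge256\,j,\qquad \frac{r(j)}{34}\le\frac1{k_j\ell_j}\le\frac{r(j)}{16}.\tag{4.1}$$

**Blocks.** We use pairwise disjoint finite sets $Y_1,Y_2,\dots$, and drop the index $j$ when it is clear. The set $Y_j$ has three disjoint parts:

- a cycle $P$ of $2\ell$ points, split into two halves $P_1,P_2$ of $\ell$ consecutive points each;
- a set $Q$ of $k$ points;
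- two points $a_1,a_2$.

Put $B_i=P_i\cup\{a_i\}$. An *arc* is a possibly empty set of consecutive points of $P$, and a *long arc* has exactly $\ell-1$ points. A *substitute* is a long arc or a singleton in $Q$. Define
$$\mathcal G_j=\{B_1,B_2\}\cup\{\text{substitutes}\},\qquad \mathcal B_j=\mathcal G_j\cup\{\text{arcs with at most }\ell-1\text{ points}\}.$$

**The class of Theorem 1.** Give each block its own set $T=T_j$ of $M$ new points, called *tags*, with $M$ as in (2.1). The domain is $\bigcup_j(T_j\cup Y_j)$. The family $\mathcal C$ consists of the following regions, for every $j$.

- **Type 0:** $T\cup B_1$ and $T\cup B_2$.
- **Type 1:** $S\cup B$, where $S\subset T$, $|S|=M-1$, and $B$ is a substitute.
- **Type 2:** $S\cup B$, where $S\subset T$, $|S|\le M-2$, and $B\in\mathcal B_j$.

Giving up one tag makes the substitutes available. Giving up two makes all intersections available.

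**Lemma 1.** Each $\mathcal B_j$ is closed under intersection and has VC dimension at most $2$. The family $\mathcal C$ has VC dimension at most $M+1$.

### 4.2 Supporting Upper-Bounds

The first algorithm works in a block $j$. It takes as input sets $T'\subset T$ disjoint from $Y_j$, possibly empty, and a nonempty family $\mathcal F$ of at most $N$ competing sets. Call the pair $\{T\cup B_1,T\cup B_2\}$ *exceptional*. For every other pair $C,C'\in\mathcal F$, including $C=C'$, the input also specifies a set $C\sqcap C'\subset C\cap C'$.

**Algorithm 1.** Given $n$ points from $\mu_1$, set $\lambda=1/(5\ell_n)$.

1. Start with the set $Q$, in a fixed order, and read the first $\lfloor n/2\rfloor$ sample points. Whenever one falls in the current set and that set is not a singleton, keep only the half of the set that does not contain it. Let $\hat q$ be the first element of the final set.
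2. Let $\mathcal D$ consist of all sets $C\sqcap C'$. If $\mathcal F$ contains the exceptional pair, add $T'\cup\{\hat q\}$ and all sets $T'\cup I$ with $I$ a long arc.
3. Let $\nu$ be the empirical measure of the remaining sample points. Return $\hat D\in\mathcal D$ minimizing
$$\Phi(D)=\max_{C\in\mathcal F}\big[\nu(D)-\nu(C)+\lambda\,\nu(D\triangle C)\big].$$

**Lemma 2.** For every block $j$, every $n$ and every $\mu_1$,
$$\mathbb E\Big(\mu_1(\hat D)-\min_{C\in\mathcal F}\mu_1(C)\Big)_+\le K\log(2N)\,r(n).$$

When $\mu_0$ is unknown, we use the family
$$\hat{\mathcal C}=\{C\in\mathcal C:\hat\mu_0(C)\ge1-\alpha-\eta\}.$$
On $\Omega$, it contains the region of every $h\in\mathcal H_\alpha(\mu_0)$. Since $\alpha+\eta<\frac12$, any two of its members share a point of $S_{\mu_0}$. If $\hat{\mathcal C}$ is empty, our learners return an arbitrary hypothesis.

**Algorithm 2.** Choose $C_1,C_2\in\hat{\mathcal C}$ minimizing $\hat\mu_1(C_1\cap C_2)$. Return a region $D\in\mathcal C$ that agrees with $C_1\cap C_2$ on both samples.

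**Lemma 3.** If $\mathcal H$ is not hard, Algorithm 2 is a well-defined $(\epsilon_0,\delta_0)$-approximate $\alpha$-learner. Its expected excess is at most $K(d_{\mathcal H}+1)\log(2n)/n$.

### 4.3 Supporting Lower-Bounds

At sample size $n$, the lower bound comes from block $n$.

**Lemma 4.** Let $\mathcal H$ be a class on a domain containing $Y_n$. Suppose $\mu_0$ satisfies:

(a) for $i=1,2$, the region of some $h\in\mathcal H_\alpha(\mu_0)$ meets $Y_n$ exactly in $B_i$;

(b) the region of every $h\in\mathcal H_{\alpha+\epsilon_0}(\mu_0)$ contains a member of $\mathcal G_n$.

If a learner lands in $\mathcal H_{\alpha+\epsilon_0}(\mu_0)$ with probability at least $\frac34$ for every $\mu_1$, then its expected excess is at least $r(n)/816$ for some $\mu_1$.

For Theorem 2 we need a small witness that $\mathcal H$ is not locally union-closed. Call a pair $(A,W)$ of nonempty finite sets an *obstruction* if each point of $W$ is labeled $1$ by some hypothesis vanishing on $A$, but no hypothesis vanishing on $A$ is $1$ on all of $W$.

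**Lemma 5.** If $\mathcal H$ is not locally union-closed, it has an obstruction with $|A|\le d_{\mathcal H}+1$ and $|W|\ge2$ such that, for each $u\in W$, some hypothesis is $0$ on $A\cup\{u\}$ and $1$ on $W\setminus\{u\}$.

**Lemma 6.** Let $A,W$ be disjoint nonempty finite sets, and let $a\ne b$ be points of $W$. Let $\mu_0$ put mass $\alpha$ on each of $a,b$ and spread the rest evenly over $A$. Suppose that:

(a) for $u\in\{a,b\}$, some $h^u\in\mathcal H$ is $0$ on $A\cup\{u\}$ and $1$ on $W\setminus\{u\}$;

(b) every $h\in\mathcal H$ that is $1$ on all of $W$ has $R_{\mu_0}(h)\ge\alpha+\epsilon_0$.

Then $\mathcal R_n(\mathcal H)\ge1/(64|W|\sqrt n)$.

### 4.4 Proof of Theorem 1: Every Rate Occurs

Take the class of Section 4.1. By Lemma 1, its dimension is at most $M+1=\lfloor\theta\rfloor+3$.

• *Upper bound.* Condition on $S_{\mu_0}$, and suppose $\hat{\mathcal C}\neq\emptyset$. The members of $\hat{\mathcal C}$ intersect pairwise, so they belong to a single block $j$. We build an input for Algorithm 1 in that block.

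**Step 1: boundedly many competitors.** Mark one point of $P$ and walk once around the cycle. Mark the current point whenever the $\hat\mu_0$-mass accumulated after the previous mark, including the current point, exceeds $\eta$. There are at most $1+1/\eta$ marks, and every arc without marks has mass at most $\eta$.

For $B\in\mathcal B_j$, define $B^\circ\subset B$ as follows.

- If $B$ is an arc, keep the part from its first mark to its last, or nothing if it has no mark.
- If $B=\{q\}\subset Q$, keep $q$ exactly when $\hat\mu_0(\{q\})>\eta$.
- Leave $B_1$ and $B_2$ unchanged.

Then $B^\circ\in\mathcal B_j$ and $\hat\mu_0(B\setminus B^\circ)\le2\eta$. The set $B^\circ$ takes at most $(1+1/\eta)^2+1/\eta+3\le(2+1/\eta)^2$ values. Put
$$\mathcal F=\{S\cup B^\circ:\ S\subset T,\ B\in\mathcal B_j,\ S\cup B\in\hat{\mathcal C}\}.$$
This family has at most $N=2^M(2+1/\eta)^2$ members, a bound independent of $j$. Each member has $\hat\mu_0$-mass at least $1-\alpha-3\eta$, and every region in $\hat{\mathcal C}$ contains one of them.

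**Step 2: admissible outputs.** Let $C,C'\in\mathcal F$. By Lemma 1, $C\cap C'=S\cup B$ with $S\subset T$ and $B\in\mathcal B_j$. Its $\hat\mu_0$-mass is at least $1-2\alpha-6\eta$. There are three cases.

- If $|S|\le M-2$, put $C\sqcap C'=C\cap C'$. This region has type 2.
- If $|S|=M-1$, obtain $C\sqcap C'$ by deleting the $\hat\mu_0$-lightest tag from $C\cap C'$. This region also has type 2.
- If $|S|=M$, both $C$ and $C'$ have type 0. If they are equal, put $C\sqcap C=C$. Otherwise they form the exceptional pair, and $C\cap C'=T$.

Let $T'$ be $T$ without its $\hat\mu_0$-lightest tag. Then $T'\cup B$ has type 1 for every substitute $B$.

Every possible output of Algorithm 1 thus belongs to $\mathcal C$. It also retains at least a fraction $1-\frac1{M-1}$ of the mass of some $C\cap C'$. By (2.1),
$$\hat\mu_0(\hat D)\ \ge\ 1-2\alpha-6\eta-\frac{1-2\alpha}{M-1}\ =\ 1-\alpha-\epsilon_0+\eta .$$
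On $\Omega$, the output therefore lies in $\mathcal H_{\alpha+\epsilon_0}(\mu_0)$, as Definition 1 requires.

**Step 3: the excess.** On $\Omega$, the region of each $h\in\mathcal H_\alpha(\mu_0)$ contains a member of $\mathcal F$. Hence $\min_{C\in\mathcal F}\mu_1(C)\le\inf_{\mathcal H_\alpha(\mu_0)}R_{\mu_1}$. By Lemma 2, the expected excess is at most
$$K\log(2N)\,r(n)+\delta_0\le K_{\alpha,\epsilon_0}\,r(n).$$

• *Lower bound.* In block $n$, let $\mu_0$ put mass $\alpha$ on each of $a_1,a_2$ and mass $(1-2\alpha)/M$ on each tag. Both type 0 regions have mass $1-\alpha$, which gives condition (a) of Lemma 4.

For (b), consider a region of mass at least $1-\alpha-\epsilon_0$. It belongs to block $n$. If it has type 0 or 1, it contains a member of $\mathcal G_n$. If it has type 2 and contains $a_i$, it contains $B_i$. Finally, $M\le\theta+2<2\theta$, so a type 2 region containing neither $a_1$ nor $a_2$ has mass at most
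$$(1-2\alpha)\Big(1-\frac2M\Big)<(1-2\alpha)\Big(1-\frac1\theta\Big)=1-\alpha-\epsilon_0 .$$
This last case is excluded, and Lemma 4 gives $\mathcal R_n(\mathcal H)\ge r(n)/816$. ∎

### 4.5 Proof of Theorem 2: The Dichotomy

Part (ii) is Lemma 3. For part (i), let $\mathcal H$ be hard.

• *Upper bound.* Return a minimizer of $\hat\mu_1$ over $\hat{\mathcal C}$. On $\Omega$, its $\mu_0$-risk is at most $\alpha+2\eta\le\alpha+\epsilon_0$, and its excess is at most $2\sup_{C\in\mathcal C}|\hat\mu_1(C)-\mu_1(C)|$. Lemma 7(a) and $\delta_0\le1/n$ give the claim.

• *Lower bound.* Suppose $\epsilon_0\le\alpha$. Take two intersecting regions $C,C'$ that are not nested. Choose $x_0\in C\cap C'$, $a\in C\setminus C'$ and $b\in C'\setminus C$. Lemma 6 applies with $A=\{x_0\}$ and $W=\{a,b\}$, since a hypothesis that is $1$ on $W$ has $\mu_0$-risk at least $2\alpha\ge\alpha+\epsilon_0$.

Suppose $\epsilon_0>\alpha$. Take $(A,W)$ from Lemma 5 and any distinct $a,b\in W$. The two sets of an obstruction are disjoint. A hypothesis that is $1$ on $W$ must be $1$ somewhere on $A$, so its $\mu_0$-risk is at least
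$$2\alpha+\frac{1-2\alpha}{d_{\mathcal H}+1}\ge\alpha+\epsilon_0 .$$
Lemma 6 applies again. ∎

**Remark 2.** If $\epsilon_0>\alpha$ and the learner may return $C_1\cap C_2$ even when it is not in $\mathcal C$, the proof of Lemma 3 works for every VC class. Theorem 1 therefore depends on the requirement $\hat h\in\mathcal H$.

### 4.6 Proof of Theorem 3: Known $\mu_0$

The domain is $\{x_0,x_1\}\cup\bigcup_jY_j$. Put $\mu_0(\{x_1\})=\alpha+\epsilon_0$, and put the remaining mass on $x_0$. Write $B_{j,i}$ for the set $B_i$ of block $j$. The sets $\{h=1\}$, for $h\in\mathcal H$, are of two kinds:

1. $Y_j\setminus B_{j,i}$, for $j\ge1$ and $i\in\{1,2\}$;
2. $\{x_1\}\cup(Y_j\setminus B)\cup(Y_{j'}\setminus B')$, for $j\ne j'$, $B\in\mathcal G_j$ and $B'\in\mathcal G_{j'}$.

Then $\mathcal H_\alpha(\mu_0)$ consists of the first kind, and $\mathcal H_{\alpha+\epsilon_0}(\mu_0)=\mathcal H$.

A shattered set lies within $\{x_1\}$ and two blocks. The traces of regions on $Y_j$ belong to $\mathcal B_j\cup\{Y_j\}$, which shatters at most three points by Lemma 1. Hence $d_{\mathcal H}\le7$.

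• *Upper bound.* We may assume $n\ge2$. Let $\pi_j=\max_i\mu_1(Y_j\setminus B_{j,i})$, so that the benchmark risk is $1-\sup_j\pi_j$. Compute the empirical versions $\hat\pi_j$ from the first $\lfloor n/2\rfloor$ points, and let $j_1\neq j_2$ index the two largest.

Put $\varepsilon=\log(2n)/n$. By Lemma 7(b), with probability at least $1-3/n$, every $j\notin\{j_1,j_2\}$ satisfies
$$\pi_j\le\tfrac23(\hat\pi_{j_1}+\hat\pi_{j_2})+K\varepsilon\le\pi_{j_1}+\pi_{j_2}+3K\varepsilon .$$
The resulting bound on $\pi_j$ also holds trivially for $j\in\{j_1,j_2\}$.

Run Algorithm 1 on the remaining points in each of the blocks $j_1,j_2$, with $T=T'=\emptyset$, $\mathcal F=\{B_1,B_2\}$ and $B_i\sqcap B_i=B_i$. This gives $B\in\mathcal G_{j_1}$ and $B'\in\mathcal G_{j_2}$. Return the corresponding hypothesis of the second kind. By Lemma 2,
$$\mathbb E\big(\pi_{j_1}-\mu_1(Y_{j_1}\setminus B)\big)_+\le K\,r(\lceil n/2\rceil)\le2K\,r(n),$$
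and likewise for $j_2$. Adding the errors proves the upper bound.

• *Lower bound.* The hypotheses of the first kind in block $n$ give condition (a) of Lemma 4. Every region meets $Y_n$ in a member of $\mathcal G_n\cup\{Y_n\}$, which gives (b). ∎

## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39, 2014.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 2005.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.
- A. Cannon, J. Howse, D. Hush and C. Scovel. Learning with the Neyman-Pearson and min-max criteria. Los Alamos report LA-UR-02-2951, 2002.
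- S. Hanneke, H. Wang and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.
- D. Helmbold, R. Sloan and M. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning* 5, 1990.
- M. M. Kalan, Y. Deng and S. Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.
- M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560, 2024.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
- E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics* 27, 1999.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics* 34, 2006.
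- C. Scott and R. Nowak. A Neyman-Pearson approach to statistical learning. *IEEE Transactions on Information Theory* 51, 2005.
- X. Tong. A plug-in approach to Neyman-Pearson classification. *JMLR* 14, 2013.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs

### A.1 Supporting Results

In Lemmas 7 and 8, $\nu$ is the empirical measure of $m$ independent draws $X_1,\dots,X_m$ from $\mu$. The first lemma is classical (see Boucheron, Bousquet and Lugosi, 2005, Sections 3 and 5.1).

**Lemma 7 (VC bounds).** Let $E$ range over a family of VC dimension $d$.

(a) We have $\mathbb E\sup_E|\mu(E)-\nu(E)|\le K\sqrt{(d+1)/m}$. With probability at least $1-\delta$, the supremum is at most $K\sqrt{(d+\log(2/\delta))/m}$.

(b) Put $\varepsilon=(d+1)\log(2m)/m$. With probability at least $1-1/m$, every $E$ satisfies
$$\mu(E)\le\tfrac43\nu(E)+K\varepsilon\qquad\text{and}\qquad\nu(E)\le\tfrac43\mu(E)+K\varepsilon .$$

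The next two lemmas avoid logarithmic losses in Theorem 1. A *chain* is a finite family of nested sets.

**Lemma 8.** Let $0<\lambda\le\frac12$ and $\psi(E)=|\mu(E)-\nu(E)|-\lambda\nu(E)$. If $E$ ranges over a union of $L$ chains, then
$$\mathbb E\max_E\psi(E)_+\le\frac{8(1+\log L)}{\lambda m}.$$

*Proof.* Add $\emptyset$ to each chain. The function $\psi$ is the larger of $\mu-(1+\lambda)\nu$ and $(1-\lambda)\nu-\mu$. Both have nonnegative maxima, so it suffices to bound each expected maximum by half the stated value.

By Jensen's inequality, we may replace $\mu$ by an independent copy $\nu'$ of $\nu$. Both expressions then take the form
$$b(\nu'-\nu)-\tfrac\lambda2(\nu'+\nu),\qquad b=\tfrac\lambda2\pm1 .$$
Exchanging corresponding points of the two samples at random bounds the expected maximum by
$$\frac2m\,\mathbb E\max_E\sum_{i=1}^m\xi_i\,\mathbb 1\{X_i\in E\},\qquad \xi_i=b\sigma_i-\tfrac\lambda2,$$
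where the $\sigma_i$ are independent uniform signs.

Condition on the $X_i$. Along one chain, these sums are partial sums of the $\xi_i$ in a fixed order. Since $b^2\le2$,
$$\mathbb E\,e^{\lambda\xi_i/2}\le e^{\lambda^2b^2/8-\lambda^2/4}\le1 .$$
By the maximal inequality for nonnegative supermartingales, the maximum along one chain exceeds $t$ with probability at most $e^{-\lambda t/2}$. A union bound and integration show that the maximum over $L$ chains has mean at most $2(1+\log L)/\lambda$. ∎

**Lemma 9.** The point chosen in Step 1 of Algorithm 1 satisfies $\mathbb E\,\mu_1(\{\hat q\})\le1/k+4/n$.

*Proof.* Let $Q^{(i)}$ be the current set after $i$ observations, and put $p_i=\mu_1(Q^{(i)})$. Suppose $Q^{(i)}$ is not a singleton and its halves have masses $u,v$. The set stays unchanged with probability $1-p_i$. It becomes the half of mass $v$ with probability $u$, and the half of mass $u$ with probability $v$. Since $2uv\le p_i^2/2$, conditionally on the past,
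$$\mathbb E\,p_{i+1}\le p_i-\frac{p_i^2}2,\qquad \mathbb E\frac{p_{i+1}}{|Q^{(i+1)}|}=\frac{(1-p_i)p_i+4uv}{|Q^{(i)}|}\le\frac{p_i}{|Q^{(i)}|}.$$

The second inequality makes $p_i/|Q^{(i)}|$ a supermartingale. Hence $\mathbb E[p_i\mathbb 1\{|Q^{(i)}|=1\}]\le1/k$.

Let $z_i=\mathbb E[p_i\mathbb 1\{|Q^{(i)}|>1\}]$. The first inequality and Jensen's inequality give $z_{i+1}\le z_i-z_i^2/2$. While these numbers are positive, $1/z_{i+1}\ge1/z_i+\frac12$. Since $z_0\le1$, we get $z_i\le2/(i+2)$. Take $i=\lfloor n/2\rfloor$ and add the two bounds. ∎

The last lemma is Le Cam's two-point argument. For discrete distributions, write $\mathrm{Hel}^2(\mu,\mu')=\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2$. We will use
$$(\sqrt{1+\Delta}-\sqrt{1-\Delta})^2=2-2\sqrt{1-\Delta^2}\le2\Delta^2\qquad(0\le\Delta\le1).\tag{A.1}$$

**Lemma 10.** Suppose $\mathrm{Hel}^2(\mu_1^+,\mu_1^-)\le1/(16n)$. Let $\mathcal H'\subset\mathcal H_{\alpha+\epsilon_0}(\mu_0)$, and suppose each $h\in\mathcal H'$ has $\mathcal E_\alpha(h)\ge s$ under at least one of the pairs $(\mu_0,\mu_1^\pm)$. If a learner lands in $\mathcal H'$ with probability at least $\frac34$ under both pairs, its expected excess is at least $s/8$ under one of them.

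*Proof.* Let $\mathbb P_\pm$ be the two laws of the output. Their total variation distance is at most $\sqrt{n\,\mathrm{Hel}^2(\mu_1^+,\mu_1^-)}\le\frac14$ (Tsybakov, 2009, Section 2.4). Let $G_\pm$ be the set of $h\in\mathcal H'$ with excess less than $s$ under $\mu_1^\pm$. These two sets are disjoint, so $\mathbb P_+(G_+)+\mathbb P_-(G_-)\le\frac54$. For one of the signs, $\mathbb P_\pm(\mathcal H'\setminus G_\pm)\ge\frac34-\frac58=\frac18$. ∎

### A.2 Proofs of Sections 4.1 and 4.2 (Upper-Bounds)

**Proof of Lemma 1.** Let $I,J$ be arcs with at most $\ell$ points, and let $x,y,z$ be distinct points in this order along $I$. If $J$ contained $x$ and $z$ but not $y$, it would contain $P\setminus I$, and so would have at least $\ell+2$ points. Thus $x,z\in J$ implies $y\in J$.

It follows that $I\cap J$ is an arc, and that $\mathcal B_j$ shatters no three points of $P$. Each point of $Q\cup\{a_1,a_2\}$ lies in only one member of $\mathcal B_j$. Such a point belongs neither to the intersection of two distinct members nor to a shattered pair. This proves both claims about $\mathcal B_j$.

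A set shattered by $\mathcal C$ lies inside one region, hence inside one $T_j\cup Y_j$. It has at most two points in $Y_j$. If it had $M+2$ points, it would consist of $T_j$ and two further points. Shattering it would require four regions containing $T_j$, and there are only two. ∎

**Proof of Lemma 2.** We first bound the error of using $\Phi$, and then the minimum of $\Phi$.

*Step 1: deviations.* Condition on $\hat q$. Take $\psi$ from Lemma 8, with $\mu=\mu_1$ and $m=\lceil n/2\rceil$. For $D\in\mathcal D$ and $C\in\mathcal F$,
$$\mu_1(D)-\mu_1(C)\le\Phi(D)+\psi(D\setminus C)+\psi(C\setminus D).$$

Fix $C$. Apart from the sets $T'\cup I$, the family $\mathcal D$ has at most $N^2+1$ members. Treat each of their differences with $C$ as a one-element chain.

For $D=T'\cup I$, split each of $D\setminus C$ and $C\setminus D$ into its parts in $P_1$, in $P_2$, and outside $P$. The two parts outside $P$ do not depend on $I$. A long arc cannot fit in the $\ell-2$ interior points of $P_i$, so $I\cap P_i$ and $P_i\setminus I$ are initial or final segments of $P_i$. The remaining parts therefore have the form $J\setminus C$ or $J\cap C$, with $J$ such a segment. These sets form eight chains.

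Over all $C$, we have used at most $N(2N^2+12)\le14N^3$ chains. The function $\psi$ is subadditive on disjoint unions, and the two differences have at most six parts in total. Lemma 8 gives
$$\mathbb E\Big(\mu_1(\hat D)-\min_{C\in\mathcal F}\mu_1(C)\Big)_+\le\mathbb E\,\Phi(\hat D)_++\frac{48\,(1+\log(14N^3))}{\lambda m}.$$
By (4.1), $1/(\lambda m)\le10\ell_n/n\le170\,r(n)$. It remains to show that $\mathbb E\,\Phi(\hat D)_+\le r(n)$.

*Step 2: reduction to the exceptional pair.* Let $C_0$ minimize $\nu$ over $\mathcal F$. For a set $E$, write $x(E)=\nu(C_0\setminus E)$ and $y(E)=\nu(E\setminus C_0)$. Define
$$\tau(C)=(1+\lambda)x(C)-(1-\lambda)y(C),\qquad g(D)=(1-\lambda)x(D)-(1+\lambda)y(D).$$
Let $C_*$ maximize $\tau$ over $\mathcal F$. Since $\nu(D\triangle C)\le x(D)+y(D)+x(C)+y(C)$, we have
$$\Phi(D)\le\tau(C_*)-g(D)\qquad\text{for every }D.$$
Put $u=x(C_*)$ and $v=y(C_*)$. The choice of $C_0$ gives $v\ge u$, so $\tau(C_*)\le2\lambda u$.

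The set $C_0\sqcap C_0$ has $g\ge0$, so $\Phi(\hat D)\le\tau(C_*)$ in all cases. If the pair $C_0,C_*$ is not exceptional, then $g(C_0\sqcap C_*)\ge(1-\lambda)u\ge2\lambda u$, and $\Phi(\hat D)\le0$.

We may therefore assume that the pair is exceptional and that $\tau(C_*)>0$. By symmetry, let $C_0=T\cup B_1$, so that $u=\nu(B_1)$ and $v=\nu(B_2)$. From $\tau(C_*)>0$ and $\lambda\le\frac15$,
$$(1+\lambda)v\le\frac{(1+\lambda)^2}{1-\lambda}\,u\le(1+4\lambda)u.\tag{A.2}$$

*Step 3: blocks $j\le n$.* Here $1/\ell\ge5\lambda$. Choose $I$ uniformly among the $2\ell$ long arcs. It contains each point of $P$ with probability $\frac12(1-1/\ell)$, and it never contains $a_1$ or $a_2$. By (A.2),
$$\mathbb E_I\,g(T'\cup I)\ \ge\ \frac u2\Big[(1-\lambda)\Big(1+\frac1\ell\Big)-(1+4\lambda)\Big(1-\frac1\ell\Big)\Big]\ \ge\ \frac u2\Big[\frac2\ell-5\lambda\Big]\ \ge\ 2\lambda u .$$
Some long arc has $g(T'\cup I)\ge\tau(C_*)$, so $\Phi(\hat D)\le0$.

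*Step 4: blocks $j>n$.* Put $p=\nu(\{\hat q\})$. If $u\ge3p$, then
$$g(T'\cup\{\hat q\})\ge(1-\lambda)u-(1+\lambda)u/3\ge2\lambda u,$$
so $\Phi(\hat D)\le0$. If $u<3p$, then $\Phi(\hat D)\le2\lambda u\le6\lambda p$.

Thus $\Phi(\hat D)_+\le6\lambda\,\nu(\{\hat q\})$ in every case. The measure $\nu$ is independent of $\hat q$, and $k_j\ge k_n$. Lemma 9 and (4.1) give
$$\mathbb E\,\Phi(\hat D)_+\le\frac6{5\ell_n}\Big(\frac1{k_n}+\frac4n\Big)\le\frac65\Big(\frac1{16}+\frac14\Big)r(n)\le r(n).\qquad∎$$

**Proof of Lemma 3.** The regions $C_1,C_2$ share a point of $S_{\mu_0}$.

If $\epsilon_0\le\alpha$, they are nested, so $D$ exists. On $\Omega$, we have $\mu_0(D)\ge1-\alpha-2\eta=1-\alpha-\epsilon_0$. (This case is essentially the upper bound of Kalan and Kpotufe, 2024.)

If $\epsilon_0>\alpha$, then $D$ exists by local union-closure. On $\Omega$, we have $\mu_0(D)\ge1-2\alpha-3\eta\ge1-\alpha-\epsilon_0$.

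In both cases, for any $C\in\hat{\mathcal C}$ and $i=1,2$, the choice of $C_1,C_2$ gives
$$\hat\mu_1(D)\le\hat\mu_1(C\cap C_i)=\hat\mu_1(C)-\hat\mu_1(C\setminus C_i).$$
Average over $i$, and use $\hat\mu_1(C\setminus D)\le\hat\mu_1(C\setminus C_1)+\hat\mu_1(C\setminus C_2)$. This yields
$$\hat\mu_1(D\setminus C)\le\tfrac12\,\hat\mu_1(C\setminus D).$$

By Sauer's lemma, differences of regions form a family of VC dimension at most $K(d_{\mathcal H}+1)$. By Lemma 7(b), with probability at least $1-1/n$, every $C\in\hat{\mathcal C}$ satisfies
$$\mu_1(D\setminus C)\le\tfrac89\,\mu_1(C\setminus D)+K(d_{\mathcal H}+1)\frac{\log(2n)}n .$$
The last term therefore bounds $\mu_1(D)-\mu_1(C)$. On $\Omega$, the family $\hat{\mathcal C}$ contains every region of level $\alpha$. The two failure events add at most $\delta_0+1/n$ to the expected excess. ∎

### A.3 Proofs of Section 4.3 (Lower-Bounds)

**Proof of Lemma 4.** In block $n$, put $w=1/(k+2)$ and $\Delta=2/\ell$. Let $\mu_1^\pm$ give mass $w$ to each point of $Q$, mass $w(1\mp\Delta)/\ell$ to each point of $P_1$, and mass $w(1\pm\Delta)/\ell$ to each point of $P_2$. By (A.1) and (4.1),
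$$\mathrm{Hel}^2(\mu_1^+,\mu_1^-)\le4w\Delta^2\le\frac{16}{k\ell^2}\le\frac1{16n}.$$

By (a), the benchmark risk is at most $w(1-2/\ell)$ under either sign. Every $B\in\mathcal G_n$ satisfies
$$\mu_1^+(B)+\mu_1^-(B)\ge2w(1-1/\ell).$$
By (b), the two excess risks of any $h\in\mathcal H_{\alpha+\epsilon_0}(\mu_0)$ therefore sum to at least $2w/\ell$. Apply Lemma 10 with $\mathcal H'=\mathcal H_{\alpha+\epsilon_0}(\mu_0)$ and
$$s=\frac w\ell\ge\frac1{3k\ell}\ge\frac{r(n)}{102}.\qquad∎$$

**Proof of Lemma 5.** Let $S,h_1,h_2$ witness that $\mathcal H$ is not locally union-closed. Let $A$ be the set of common zeros of $h_1,h_2$ in $S$, and put $W=S\setminus A$. Then $W\neq\emptyset$, since otherwise $h_1$ would equal $\max(h_1,h_2)$ on $S$. So $(A,W)$ is an obstruction.

Now choose an obstruction minimizing $|A|$, and then $|W|$. By definition, $|W|\ge2$. By minimality, for each $u\in W$, some hypothesis vanishing on $A$ is $1$ on $W\setminus\{u\}$. That hypothesis must be $0$ at $u$.

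It remains to bound $|A|$, and we may assume $|A|\ge2$. For each $x\in A$, some hypothesis vanishes on $A\setminus\{x\}$ and is $1$ at $x$. Otherwise the same hypotheses would vanish on $A\setminus\{x\}$ as on $A$, and $(A\setminus\{x\},W)$ would be a smaller obstruction.

Let $A'$ be a nonempty proper subset of $A$. By the previous paragraph, each point of $A\setminus A'$ is labeled $1$ by a hypothesis vanishing on $A'$. By minimality, $(A',A\setminus A')$ is not an obstruction. Hence some hypothesis is $0$ on $A'$ and $1$ on $A\setminus A'$.

Some hypothesis also vanishes on all of $A$, so every labeling of $A$ with at least one zero is realized. Deleting any one point of $A$ leaves a shattered set, which gives $|A|\le d_{\mathcal H}+1$. ∎

**Proof of Lemma 6.** Put $\Delta=1/(8\sqrt n)$. Let $\mu_1^\pm$ give mass $(1\pm\Delta)/|W|$ to $a$, mass $(1\mp\Delta)/|W|$ to $b$, and mass $1/|W|$ to every other point of $W$. By (A.1), $\mathrm{Hel}^2(\mu_1^+,\mu_1^-)\le4\Delta^2/|W|\le1/(16n)$.

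Both $h^a$ and $h^b$ have $\mu_0$-risk $\alpha$, so the benchmark risk is at most $(1-\Delta)/|W|$ under either sign. Let $\mathcal H'$ consist of the members of $\mathcal H_{\alpha+\epsilon_0}(\mu_0)$ that vanish somewhere on $W$. The two $\mu_1$-risks of any $h\in\mathcal H'$ sum to at least $2/|W|$. One of its excess risks is therefore at least $s=\Delta/|W|$.

We next check that every learner lands in $\mathcal H'$ with probability at least $\frac34$. For $0<\zeta<1$, let $\mu_0^\zeta$ be the mixture of $\mu_0$, with weight $1-\zeta$, and a point mass at $a$. The hypothesis $h^a$ still has level at most $\alpha$, so $(\mu_0^\zeta,\mu_1^\pm)\in\mathcal U$. By (b), a hypothesis that is $1$ on $W$ has $\mu_0^\zeta$-risk at least
$$(1-\zeta)(\alpha+\epsilon_0)+\zeta>\alpha+\epsilon_0 .$$
The learner returns such a hypothesis with probability at most $\delta_0$ under $\mu_0^\zeta$, and hence at most $\delta_0+n_0\zeta$ under $\mu_0$.

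Letting $\zeta\to0$, we get $\mathbb P(\hat h\in\mathcal H')\ge1-2\delta_0\ge\frac34$ under both pairs $(\mu_0,\mu_1^\pm)$. Lemma 10 gives $\mathcal R_n(\mathcal H)\ge s/8=1/(64|W|\sqrt n)$. ∎
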